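\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Will the Frontier Move?\\ Paying Open Frontier Challenges by the Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An open frontier challenge publishes each accepted improvement for everyone to build on. Earlier work
asks which payments cannot be gamed on a fixed record. Which payments make the frontier move, when
work is costly, solvers may withhold what they find, and the sponsor does not know which steps are
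hard? We give a rule that ignores the size of an improvement. It runs $T$ sealed rounds, $T$ a power
of two, and offers the best improvement of each round a prize proportional to the largest power of
two that divides the round's number. Suppose that scores are exact, a higher score never removes an
option, solvers are risk-neutral and know the odds of each attempt, and each skill is shared by at
least $4T$ of them. If as one team they could reach a target in $\tau$ rounds at cost $\kappa$, on
average, then with budget $B$ every Nash equilibrium misses it with probability at most
$17\log_2(4T)\,(\tau/T+\kappa/B)$. One schedule does this for all such problems and all targets. If
the solvers do not know the odds, a similar bound with a second logarithm holds against team plans
that do not depend on them. The logarithm on the cost term is necessary for every anonymous rule that
is fixed before the problem and pays non-negative amounts from the record of these rounds. If such a
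rule also ignores time, as a fixed price for progress does, it loses a factor of order $\sqrt T$ or
more.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sponsor opens a challenge because it wants a score to rise. It hopes that strangers will act like
one laboratory: each tries what it is good at, shows what it finds, and starts again from the best
result so far. Zanolini and Le~\cite{zl} model this setting, with free identities, a public frontier
and no referee. For exact scores they recommend the \emph{per-step rule}, which pays
$\Phi(z)-\Phi(y)$ for raising the score from $y$ to $z$, and they show that splitting, merging, fake
identities and copying gain nothing under it. Their comparisons hold the work of others fixed. They
leave aside equilibrium, and they leave the price curve $\Phi$ to the sponsor.

These two questions decide whether the sponsor gets anything. Take a problem with 100 steps, each
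worth one point and each needing a different skill. All are free except the second, which costs
\$300. A budget of \$20,000 at a fixed price pays \$200 a step. Nobody takes the second step, and the
challenge ends at one point out of 100. Every other price curve also pays some step at most \$200,
and the sponsor does not know which step is the hard one. A single final prize is no remedy, since
whoever publishes the hard step early hands the prize to a follower. Equal daily prizes fail too,
because trivial improvements can collect each prize before enough money builds up.

We show that a sponsor who faces enough competing solvers need not know where the difficulty lies. It
should offer small prizes often and large prizes rarely, and spend about the same on each size. With
eight rounds and \$20,000, the prizes in thousands are
\[ 1,\ 2,\ 1,\ 4,\ 1,\ 2,\ 1,\ 8, \]
like the marks on a ruler. Each goes to the best improvement of its round, however small. Solvers can
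still hold results back, release them in pieces and chase cheap gains. We prove that in equilibrium
all of this together costs at most a logarithmic factor, in time and in money.

\paragraph{Contributions.}
\begin{itemize}\setlength{\itemsep}{2pt}
\item \textbf{A model of effort and disclosure} (Section~\ref{sec:model}). Solvers choose costly
  attempts with random results, build privately on what they hold, and decide when to submit. The
  benchmark is what they could do as a team.
\item \textbf{The ruler rule} (Section~\ref{sec:rule}). It needs no price curve and never exceeds its
  budget. It keeps the four robustness properties of~\cite{zl}, read on records with time stamps.
\item \textbf{A guarantee for every equilibrium} (Section~\ref{sec:upper}). Suppose that skills are
  widely shared, and that the team has a plan whose progress shows in the score and which needs a
  fraction $v$ of the time and money. Then the target is missed with probability $O(v\log T)$
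  (Theorem~\ref{thm:main}). If the solvers do not know the odds and the plan does not depend on
  them, the bound is $O(v\log^2T)$ (Theorem~\ref{thm:blind}).
\item \textbf{A matching lower bound} (Section~\ref{sec:lower}). No anonymous rule that pays
  non-negative amounts from the record improves on $\log T$ for all problems. Those that ignore time
  lose at least order $\sqrt T$ (Theorem~\ref{thm:lower}). A per-step rule tuned to the problem loses
  only a constant (Proposition~\ref{prop:tuned}), so the logarithm is the price of the sponsor's
  ignorance.
\end{itemize}
All results are for exact scores and sealed rounds. The guarantees concern deviations by one solver,
and they do not cover a skill that only one solver has.

\section{The model}\label{sec:model}

We keep the terms of~\cite{zl}: an \emph{operator} is a solver, who may act under many
\emph{identities}. We add time and effort.

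\subsection{Attempts, rounds and rules}

\begin{definition}[Landscape]\label{def:landscape}
A \emph{landscape} has a finite set $\A$ of candidates with exact scores $F:\A\to[s_0,s^*]$, where
$s_0<s^*$; a public baseline $a_0$ with score $s_0$; and a finite set of risk-neutral operators. For
each candidate $a$, operator $i$ has a finite \emph{menu} $E_i(a)$ of \emph{attempts} that it can make
from $a$. An attempt has a non-negative cost and a law on $\A$, from which its result is drawn
independently of everything else. Every menu contains the idle attempt, which is free and returns
$a_0$. The landscape may also list weaker versions of a candidate, which its holder can produce at no
cost.
\end{definition}

\begin{definition}[Challenge in rounds]\label{def:rounds}
There are $T\ge2$ rounds, $T$ a power of two, and a budget $B>0$. Each operator has its own finite
stock of at least $T$ identities. It \emph{holds} the published candidates, its own results and their
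weaker versions. Each round has three parts.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Each operator makes one attempt from a candidate it holds, pays the cost, and sees the result
  in private.
\item Each operator may submit candidates it holds, sealed, under any of its identities.
\item The best submission is accepted if its score is strictly above the current best. It is then
  published with its identity. Ties follow an order of arrival of the operators, fixed in advance.
  Nothing else is disclosed.
\end{enumerate}
We write $a_t$ for the current best after round $t$, and $x_t=F(a_t)$ for the \emph{frontier}.
\end{definition}

\begin{definition}[Rule]\label{def:rule}
The \emph{record} lists the round, identity and score of each accepted step. A \emph{rule} maps each
record with scores in $[s_0,s^*]$ to non-negative payments to the identities in it, with total at most
$B$. It is \emph{anonymous} if renaming identities only renames the payments. It \emph{ignores time}
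if it reads the order of the steps but not their rounds.
\end{definition}

An operator's payoff is the pay of its identities minus the cost of its attempts. The operators know
the landscape, except in Section~\ref{sec:blind}. \emph{Equilibrium} means Nash equilibrium in mixed
strategies, so threats that are not credible are allowed. The game of Definition~\ref{def:rounds} is
finite, so it has an equilibrium~\cite{nash}. A play \emph{misses} a target $x^*>s_0$ if $x_T<x^*$.

\subsection{The crowd, and what it could do as a team}

\begin{assumption}[Competition]\label{ass:crowd}
Some of the operators form a \emph{crowd}. The crowd is divided into \emph{types} of at least $m$
members each, and members of a type have the same menus. One of the following holds.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(C1)] \textbf{Many members.} $m\ge4T$.
\item[(C2)] \textbf{Spare capacity.} A member may make any finite number of attempts in a round,
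  instead of one.
\end{enumerate}
We put $w=1/\min\{T,m/4\}$. Under (C1), $w=1/T$.
\end{assumption}

Different types may have different skills. Operators outside the crowd may be as strong as they like.
Our guarantees use only that members of the crowd play best responses, so the others may even try to
slow the challenge down.

The \emph{team} is the crowd under one command. Every member makes one attempt per round and all
results are shared. A \emph{plan} gives each member $i$ an attempt from $E_i(a)$, for each candidate
$a$. Let $c(a)$ be the total cost of these attempts. Let $Z(a)$ be the largest of $F(a)$ and the
scores of their results.

\begin{definition}[Load]\label{def:load}
A plan has \emph{load at most $v$} for the target $x^*$ if there is a non-increasing function
$V:[s_0,s^*]\to[0,v]$ such that
\begin{equation}\label{eq:drift}
\E\big[V(F(a))-V(Z(a))\big]\ \ge\ w+\frac{c(a)}{B}\qquad\text{whenever } F(a)<x^* .
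\end{equation}
\end{definition}

\noindent In words: $V(x)$ bounds the work that remains at score $x$, as a share of the available time
plus a share of the budget. Each round of the plan lowers it, on average, by at least what the round
uses. The plan must work from every candidate below the target, since a rival may publish any of
them.

\paragraph{On a ladder, the benchmark is the team's optimum.} Call a landscape a \emph{ladder} if a
higher score never removes an option: $F(a)\le F(a')$ implies $E_i(a)\subseteq E_i(a')$ for each member
$i$ of the crowd. Gains and costs need not be related. A tiny, costly step may unlock all the rest.

\begin{lemma}\label{lem:ladder}
On a ladder, suppose that some adaptive policy of the team, with no deadline, reaches $x^*$ in $\tau$
expected rounds at expected cost $\kappa$. Then some plan has load at most $w\tau+\kappa/B$.
\end{lemma}

\paragraph{The score need not describe the whole candidate.} Let candidates be sets of changes, and
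let $F$ be monotone and submodular with $F(\emptyset)=0$. Suppose that for each change $e$, some type
can add it to any candidate at cost $c_e$. Take any set $O$ with $F(O)>0$, and $\eta\in(0,1)$. For the
target $(1-\eta)F(O)$, some plan has load at most $(1+\ln(1/\eta))\sum_{e\in O}(w+c_e/B)$.
Appendix~\ref{app:basic} proves this and Lemma~\ref{lem:ladder}.

\section{Which rule for which sponsor}\label{sec:rule}

\begin{definition}[Ruler rule]\label{def:ruler}
Let $K=\log_2(4T)$ and $u=2B/(TK)$. At the start of round $t$, the sponsor adds to a pot $u$ times the
largest power of two that divides $t$. A step accepted in round $t$ takes the whole pot.
\end{definition}

\noindent Let $P(t)$ be the total added up to round $t$. A step in round $t$ that follows a step in
round $t'$ is paid $P(t)-P(t')$, with $t'=0$ for the first step. So this is the per-step rule with the
clock in place of the score.

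\begin{proposition}[Robustness]\label{prop:robust}
The ruler rule pays at most $B$. An operator's pay is unchanged by each of these edits to a record:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] inserting a step of its own, with an intermediate round and score, directly before one of
  its steps (a split), or deleting such a step (a merge);
\item[(b)] moving its steps among its identities;
\item[(c)] appending steps of others.
\end{enumerate}
\end{proposition}

\noindent These are the split-proofness, merge-proofness, Sybil-proofness and non-expropriation
of~\cite{zl}. They do not say that delay is useless: an operator may gain by moving a step, or part of
one, to a later round. The theorems below allow for this.

Table~\ref{tab:which} compares the rules. A sponsor that knows $V$ should use the per-step rule, with
$V$ as its price curve. A sponsor that does not can use the ruler, whose worst case no anonymous rule
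beats by more than a constant factor.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
Rule & The sponsor knows & Overhead & Result\\
\hline
Per-step, tuned to the plan & $V$ & at most $5$ & Proposition~\ref{prop:tuned}\\
\textbf{Ruler} & nothing & at most $17\log_2(4T)$ & Theorem~\ref{thm:main}\\
Any anonymous rule & nothing & at least $\frac14\ln T$ & Theorem~\ref{thm:lower}(a)\\
Any anonymous rule that ignores time & nothing & at least $\frac14\sqrt T$ & Theorem~\ref{thm:lower}(b)\\
\hline
\end{tabular}
\caption{The \emph{overhead} of a rule is the least $R$ such that every equilibrium misses a target of
load $v$ with probability at most $Rv$. All rows are for exact scores, $T\ge4$, (C1), and operators
who know the landscape. The last three take the worst case over landscapes.}
\label{tab:which}
\end{table}

\section{Theory I: every equilibrium moves the frontier}\label{sec:upper}

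\subsection{Operators who know the odds}

\begin{theorem}[The ruler rule]\label{thm:main}
Under Assumption~\ref{ass:crowd}, let some plan have load at most $v$ for the target $x^*$. Then in
every equilibrium of the ruler rule,
\[ \Pr(x_T<x^*)\ \le\ 17\,Kv,\qquad K=\log_2(4T). \]
More generally, $\Pr(x_T<x^*)\le(17\,b^2Kv)^b$ for every power of two $b\le T$.
\end{theorem}

\noindent Lemma~\ref{lem:ladder} turns this into a comparison with the best the team can do.

\begin{corollary}[Ladders]\label{cor:ladder}
On a ladder satisfying Assumption~\ref{ass:crowd}, suppose that the team can reach $x^*$ in $\tau$
expected rounds at expected cost $\kappa$. Then every equilibrium of the ruler rule misses $x^*$ with
probability at most
\[ 17\log_2(4T)\left(\frac{\tau}{\min\{T,m/4\}}+\frac{\kappa}{B}\right). \]
\end{corollary}

\noindent The rule does not mention the target, so the bound holds for every target in the same
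equilibrium. Under (C1) the team may use every member in every round. The challenge then obtains the
parallel speed of the whole crowd, up to the logarithm. For $\delta\le\frac12$, taking $b$ near
$\log_2(1/\delta)$ shows that a factor $O(\log T\,\log^2(1/\delta))$ suffices for a miss probability
of $\delta$.

\medskip
\noindent\emph{Proof sketch.} A slow frontier makes work valuable, because a result stays ahead for
long and can wait for a large prize. Since $V$ falls by at most $v$ in total, at least half of the
rounds are \emph{slow}: over every window that starts in such a round, $V$ falls by at most
$\rho=2v/T$ per round. A result found in a slow round, and worth $d$ in terms of $V$, stays ahead for
about $d/\rho$ rounds. The ruler puts a prize of about $ud/\rho$ in every window of that length. So,
without knowing $V$, it offers a price of about $u/\rho$ for each unit of $V$.

Now let each member in turn, alone, do its share of the plan and sell one result in this way. If the
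target is missed, the plan is productive in all $T$ rounds, and these deviations together earn about
$B/(Kv)$. They cost about $B$, and they give up at most the $B$ paid in equilibrium. None is
profitable, so the miss probability is $O(Kv)$. Punishment cannot help the equilibrium, because most
deviators are invisible until they have been paid. The full proof is in Appendix~\ref{app:upper}.

\subsection{Operators who do not know the odds}\label{sec:blind}

In research, often nobody knows how hard the next step is. Let the laws of the attempts depend on a
hidden \emph{state}, drawn from a finite set with any common prior. Menus and costs do not depend on
it, and results are independent given the state. Each operator may start with any private signal
about the state, and may learn as it goes.

\begin{theorem}[Unknown odds]\label{thm:blind}
Under Assumption~\ref{ass:crowd}, let one plan have load at most $v$ in every state, where the target
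and the function $V$ may depend on the state. Then every Bayes--Nash equilibrium of the ruler rule
misses the target with probability at most $8K^2v$.
\end{theorem}

\noindent For example, let $n\ge4T$ identical operators face a sequence of stages with arbitrary
increasing scores. An attempt on stage $r$ costs $c_0$ and succeeds with an unknown probability
$1/D_r$. The plan is that everyone tries the next stage. A round then succeeds with probability at
least $1/(1+D_r/n)$, so the load of the first $N$ stages is at most
\[ \Big(\frac1T+\frac{nc_0}{B}\Big)\Big(N+\frac1n\sum_{r\le N}D_r\Big). \]
The target in Theorem~\ref{thm:blind} can be the last stage for which this is at most $v$, although
nobody knows which stage that is.

\subsection{A sponsor who knows the problem}

\begin{proposition}[The right price curve]\label{prop:tuned}
Under the hypotheses of Theorem~\ref{thm:main}, let the sponsor use the per-step rule with
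$\Phi(x)=B\,(1-V(x)/v)$. Then every equilibrium misses $x^*$ with probability at most $5v$.
\end{proposition}

\noindent This curve pays a step for the work it saves the team, whatever it adds to the score.

\section{Theory II: the logarithm is necessary}\label{sec:lower}

A rule may read the scores and the rounds, revise its prices, and pay early steps for later progress.
None of this removes the logarithm.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $T\ge4$ and $m\ge2$, and fix any anonymous rule. There are a ladder whose operators all belong to
types of size $m$, a target, and an equilibrium that misses the target with probability one, although
the team can reach it in at most $\sqrt T$ rounds at a cost of at most
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $3B/\ln T$ in general;
\item[(b)] $3B/\sqrt T$ if the rule ignores time.
\end{enumerate}
\end{theorem}

\noindent With $m\ge4T$, the loads are at most $4/\ln T$ and $4/\sqrt T$ by Lemma~\ref{lem:ladder}.
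This gives the last two rows of Table~\ref{tab:which}. Part (b) covers the per-step rule with every
price curve that fits the budget. It also covers winner-take-all, anonymous prizes for rank by total
gain, and raffles.

\medskip
\noindent\emph{Proof sketch.} For (a), make a trivial improvement free in every round. By Ramsey's
theorem there is a set of scores on which the rule cannot tell trivial steps from real ones. There it
acts as a fixed list of prizes. For some $M\le\sqrt T$, the $M$th largest prize is $O(B/(M\ln T))$. A
chain of $M$ real steps, each of that cost, is then never finished. For (b), make one step of a chain
cost more than the rule pays for it. The full proof is in Appendix~\ref{app:lower}.

\section{Related work}\label{sec:related}

\paragraph{The setting and the robustness properties are those of Zanolini and Le.} They define open
frontier challenges and characterise the per-step rule~\cite{zl}. That rule descends from Hanson's
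market scoring rules~\cite{hanson} and the contest of Abernethy and Frongillo~\cite{af}.
Proposition~\ref{prop:robust} is their telescoping argument, applied to time. They also treat noisy
scores and royalties, which we do not. Our protocol differs from theirs in collecting sealed
submissions for a round before it accepts one.

\paragraph{Earlier designs for sharing progress use knowledge of the problem.} The closest work is by
Banerjee, Goel and Krishnaswamy~\cite{bgk}. On a known network of subtasks, they show that rewards
roughly proportional to difficulty make immediate sharing an equilibrium.
Proposition~\ref{prop:tuned} is in the same spirit. Song and Zhao~\cite{sz} study the concealment of
an intermediate result in a race with two stages. The literature on dynamic contests chooses awards
and disclosure for a specified model of discovery~\cite{hkl,bem,bl}. Theorem~\ref{thm:main} does not
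promise immediate sharing. It bounds the loss in all equilibria with one schedule, and its sponsor
knows neither the stages nor their number nor their difficulty. We know of no earlier guarantee of
this kind.

\paragraph{The schedule comes from restarting algorithms.} Luby, Sinclair and Zuckerman~\cite{lsz}
restart a randomised algorithm whose running time has an unknown law. They spend equal time on each
power-of-two cutoff, and show that the resulting logarithmic loss is optimal. The ruler applies that
idea to prizes. Their scheduler controls the computation; our sponsor controls neither the attempts
nor their disclosure.

\paragraph{The tools have precedents.} Summing deviations to bound all equilibria is the smoothness
method~\cite{rough}, and Feldman et al.~\cite{firs} develop it for games with many small players.
Condition~\eqref{eq:drift} is the additive drift condition of He and Yao~\cite{hy}.
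Lemma~\ref{lem:slow} is a discrete form of Riesz's rising sun lemma~\cite{riesz}. Moran, Snir and
Manber~\cite{msm} use Ramsey's theorem to reduce algorithms that read numbers to ones that only
compare them; we do the same for payment rules.

\section{Conclusion}\label{sec:conclusion}

\paragraph{The open problem: rare skills.} The ruler relies on rivals to force real improvements. An
operator with no rival and $T$ free, trivial improvements takes the whole budget. The per-step rule
does not have this weakness, but it needs the right curve. We do not know whether one rule can serve a
problem in which some steps are open to many and others to a single operator.

\paragraph{Four limits.} First, scores are exact and an attempt takes one round. Second, the plan's
progress must show in the score. A step that enables later work is covered however small its gain, but
not if it gains nothing, and a landscape with high-scoring dead ends may have no plan of small load.
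Third, the lower bound is for the cost term, and for rules as in Definition~\ref{def:rule}. Fees,
stakes and payments for rejected candidates lie outside it. We have not shown that the time term needs
its logarithm, or that Theorem~\ref{thm:blind} needs its second one. Fourth, the constants are not
optimised: since $v\ge1/T$, Theorem~\ref{thm:main} says nothing with fewer than 256 rounds.

\appendix

\section{Proofs for Sections~\ref{sec:model} and~\ref{sec:rule}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
On a ladder, the attempts open to the team depend only on the best score it holds. For $x\in F(\A)$,
let $V(x)$ be the infimum, over policies that start from score $x$ and stop on reaching $x^*$, of the
expectation of $w\cdot\text{rounds}+\text{cost}/B$. A team at a higher score can imitate one at a
lower score, because its menus are at least as large. So $V$ is non-increasing, and
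$0\le V\le V(s_0)\le w\tau+\kappa/B$. This is a finite Markov decision problem with non-negative
costs. Its optimality equation says that, for $F(a)<x^*$,
\[ V(F(a))=\min\big\{\,w+c(a)/B+\E\,V(Z(a))\,\big\}, \]
where the minimum is over the finitely many joint attempts at $a$. A plan that picks a minimiser
satisfies~\eqref{eq:drift}. Extend $V$ to $[s_0,s^*]$ as a step function.
\end{proof}

\paragraph{The submodular example.} Put $\Lambda=\sum_{e\in O}(w+c_e/B)$. Let
$V(x)=\Lambda\big(1+\ln\frac{F(O)-x}{\eta F(O)}\big)$ below the target, and $V(x)=0$ from the target
on. Take a candidate $S$ below the target. By monotonicity and submodularity, the gains from adding
single elements of $O$ to $S$ sum to at least $F(O)-F(S)$. So some $e\in O$ closes at least a fraction
$(w+c_e/B)/\Lambda$ of this gap. The plan has one member add $e$. If the result is below the target,
$V$ falls by at least $w+c_e/B$, because $-\ln(1-y)\ge y$. Otherwise it falls by at least
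$\Lambda\ge w+c_e/B$.

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Each power of two $h<T$ is the largest one dividing $t$ for exactly $T/(2h)$ rounds, and $T$ is for
one round. So $P(T)=u\,(\frac T2\log_2T+T)=uTK/2=B$, and the total paid telescopes to at most this. A
split replaces $P(t)-P(t')$ by $(P(t)-P(t''))+(P(t'')-P(t'))$ and changes no other payment; a merge
reverses this. A step's pay depends neither on identities nor on later steps.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

Fix an equilibrium and a plan of load at most $v$. We allow a hidden state throughout; with known odds
there is just one state. Expectations over a run of the plan are taken given the state.

In one run of the plan at $a$, let $W(a)$ be the member whose result has the highest score, with ties
broken in a fixed order. Let $\Delta(a)=V(F(a))-V(Z(a))$, which lies in $[0,v]$. Put
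\[ \theta(a)=\frac{1}{T\,(w+c(a)/B)} . \]
From $w\ge1/T$, $w\ge4/m$ and~\eqref{eq:drift} we get
\begin{equation}\label{eq:theta}
\theta(a)\le1,\qquad \frac{\theta(a)}{m}\le\frac1{4T},\qquad \theta(a)\,c(a)\le\frac BT,\qquad
\theta(a)\,\E\Delta(a)\ge\frac1T\ \text{ if }F(a)<x^* .
\end{equation}

\subsection{The deviation}

Fix an interval $I$ of rounds, and an event $D$ of positive probability that is determined by what is
published before $I$. A member $i$ of type $J$ \emph{shadows} the plan as follows. It plays its
equilibrium strategy before $I$, and throughout if $D$ fails. If $D$ holds, it does three things during
$I$.
\begin{itemize}\setlength{\itemsep}{1pt}
\item Under (C1) it drops its equilibrium strategy. Otherwise (C2) holds, and it keeps playing that
  strategy as if the attempts below did not exist.
\item In each round, with current best $a$, it acts with probability $\theta(a)$. It then picks
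  $j\in J$ uniformly and makes the attempt that the plan gives $j$ at $a$. We call the outcome a
  \emph{shadow result}.
\item It submits shadow results according to a \emph{selling policy}, chosen later. It stops all
  activity as soon as one is accepted, or when $I$ ends.
\end{itemize}

A \emph{path} is the sequence of current bests up to the end of $I$. Let $\alpha$ be the equilibrium
path. Let $\alpha^i$ be the path when $i$ shadows but never submits a shadow result. We put these on
one probability space. They share the \emph{base randomness}: the state, the signals, and the
randomness behind the choices and results of the equilibrium strategies. Shadowing uses fresh
randomness. Rejected submissions are never disclosed, so induction on the rounds gives two facts.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(F1)] The path $\alpha^i$ is determined by the base randomness. Under any selling policy, up to
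  and including the first round in which a shadow result is accepted, all other submissions are those
  that produce $\alpha^i$.
\item[(F2)] $\alpha^i=\alpha$ for all but at most $m/4$ members $i$. Indeed, a member that keeps its
  equilibrium strategy changes nothing. A member that drops it changes nothing unless it has an
  accepted step in the equilibrium play, and under (C1) at most $T\le m/4$ members have one.
\end{enumerate}

For the analysis, run the shadow attempts along $\alpha^i$ through all of $I$, without stopping.
Complete each to a run of the plan by drawing fictitious results for all members other than $j$. Call
the attempt a \emph{hit} if $W(a)=j$ in this run, and call $\Delta(a)$ its \emph{worth}. An operator who
knows the odds can draw the fictitious results itself, so it can recognise a hit and compute its
worth.

\begin{lemma}[Entry]\label{lem:entry}
Let the rule fix each step's pay when the step is accepted. For $s\in I$, let $f_s(\alpha,d)\ge0$ be a
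function of a path, a number and possibly the state. Suppose that every member $i$ has a selling
policy with this property: given the base randomness, on $D$, and given that its first hit is in round
$s$ with worth $d$, its expected pay for a shadow result is at least $f_s(\alpha^i,d)$. For a fixed
path $\alpha=(a_t)$, put
\[ g(\alpha)=\sum_{s\in I}\theta(a_{s-1})\,\E\,f_s\big(\alpha,\Delta(a_{s-1})\big), \]
where each expectation is over a fresh run of the plan. Then the equilibrium path satisfies
$\E[g(\alpha)\mid D]\le4B$.
\end{lemma}

\begin{proof}
All expectations over paths are conditional on $D$.

\emph{Pay.} For a member $i$ of type $J$, put
\[ g_i(\alpha)=\sum_{s\in I}\frac{\theta(a_{s-1})}{|J|}\,
   \E\Big[f_s\big(\alpha,\Delta(a_{s-1})\big)\,\mathbf 1\{W(a_{s-1})\in J\}\Big]. \]
Then $\sum_ig_i=g$ and $0\le g_i\le g/m$. Given the base randomness, the shadow attempts of different
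rounds are independent. Each round has a hit with probability at most $\theta/m\le1/(4T)$. So there is
no hit before round $s$ with probability at least $3/4$. Hence the expected pay $G_i$ for a shadow
result is at least $\frac34\E g_i(\alpha^i)$. By (F2), $\sum_ig_i(\alpha^i)\ge\frac34g(\alpha)$. So
\[ \sum_iG_i\ \ge\ \tfrac9{16}\,\E g(\alpha). \]

\emph{Cost.} Let $c_J(a)$ be the part of $c(a)$ spent by type $J$, and put
$S_i(\alpha)=\sum_{s\in I}\theta(a_{s-1})c_J(a_{s-1})/|J|$. The shadow attempts of $i$ cost at most
$\E S_i(\alpha^i)$ in expectation. By~\eqref{eq:theta}, on any one path $\sum_iS_i\le B$ and
$S_i\le B/m$. So (F2) gives $\sum_iS_i(\alpha^i)\le B+\frac m4\cdot\frac Bm=\frac54B$.

\emph{Equilibrium.} Let $R_i$ be the pay of $i$ in the equilibrium play, before costs. Shadowing changes
nothing outside $D$. On $D$ it gives up at most $R_i$, and every attempt it makes, other than the
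shadow attempts, is also made in the equilibrium play. It is not profitable, so
$G_i\le\E R_i+\E S_i(\alpha^i)$. Summing over the crowd and using $\sum_iR_i\le B$ gives
$\frac9{16}\E g(\alpha)\le\frac94B$.
\end{proof}

\subsection{Slow rounds}

Let $\rho=2v/|I|$. On a path with frontiers $x_t$, call a round $s\in I$ \emph{slow} if
\[ V(x_{s-1})-V(x_t)\ \le\ \rho\,(t-s+1)\qquad\text{for all } t\in I \text{ with } t\ge s . \]

\begin{lemma}\label{lem:slow}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] On every path, at least half of the rounds of $I$ are slow.
\item[(b)] Let $s$ be slow on $\alpha^i$, and let $i$ have a hit of worth $d$ in round $s$. Let $t\in I$
  satisfy $t\ge s$ and $\rho\,(t-s+1)<d$. If no shadow result is accepted before round $t$, and $i$
  submits this one in round $t$, then a shadow result is accepted in round $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
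(a) Take the first round $s$ that is not slow, and a round $t$ that shows this. Repeat with the rounds
after $t$. This gives disjoint intervals $[s,t]$ that cover all rounds that are not slow. On each, $V$
falls by more than $\rho$ times its length. Along the path $V$ never rises and falls by at most $v$.
So the total length is at most $v/\rho=|I|/2$.

(b) Let $z$ be the score of the hit, and let $x_t$ denote frontiers on $\alpha^i$. Since $d>0$, we have
$V(z)=V(x_{s-1})-d$, and this is less than $V(x_t)$ because $s$ is slow. As $V$ is non-increasing,
$z>x_t$. By (F1), $x_t$ is at least the frontier before round $t$, and at least the score of every
submission of round $t$ that is not a shadow result.
\end{proof}

The next lemma is the computation common to both theorems.

\begin{lemma}\label{lem:count}
Let $|I|=T/b$ and $L>0$. Under the ruler rule, suppose that the hypothesis of Lemma~\ref{lem:entry}
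holds for
\begin{equation}\label{eq:f}
f_s(\alpha,d)=\frac{u\,\max\{0,d-\rho\}}{L\rho}\cdot
\mathbf 1\{s\text{ is slow on }\alpha\text{, and }\alpha\text{ ends below }x^*\}.
\end{equation}
Let $q$ be the probability, given $D$, that the equilibrium frontier is below $x^*$ at the end of $I$.
Then $q\le8Lb^2Kv+2bv$.
\end{lemma}

\begin{proof}
If $\alpha$ ends below $x^*$, then so is every $a_{s-1}$ with $s\in I$. By~\eqref{eq:theta},
$\theta(a_{s-1})\,\E[\Delta(a_{s-1})-\rho]\ge1/T-\rho=(1-2bv)/T$. We may assume $2bv<1$, or the claim is
trivial. Using Lemma~\ref{lem:slow}(a), $\rho=2bv/T$ and $u=2B/(TK)$,
\[ g(\alpha)\ \ge\ \frac{T}{2b}\cdot\frac{u}{L\rho}\cdot\frac{1-2bv}{T}
   \ =\ \frac{B\,(1-2bv)}{2Lb^2Kv}. \]
Lemma~\ref{lem:entry} gives $q\,(1-2bv)\le8Lb^2Kv$. The claim follows because $q\le1$.
\end{proof}

\subsection{Three selling policies}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
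Cut the rounds into $b$ consecutive blocks of length $T/b$. Let $I$ be one of them. Let $D$ be the event
that the frontier is below $x^*$ when $I$ starts; if it has probability zero there is nothing to prove.

The member waits for its first hit, say in round $s$ with worth $d$. If $d\le\rho$, it submits no shadow
result. Otherwise let $h$ be the largest power of two strictly below $d/\rho$, so that $h\ge1$ and
$h\ge d/(2\rho)$. It submits the hit in the first round $t\ge s$ that is a multiple of $h$. Since
$h<v/\rho<|I|$, the last round of $I$ is a multiple of $h$, so $t\in I$. Also
$\rho\,(t-s+1)\le\rho h<d$. If $s$ is slow, Lemma~\ref{lem:slow}(b) shows that the hit is accepted. It is
paid at least $uh\ge ud/(2\rho)$.

So Lemma~\ref{lem:count} applies with $L=2$, and $q\le16b^2Kv+2bv\le17b^2Kv$. The probability of a miss
is the product of these conditional probabilities over the $b$ blocks.
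\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let $I$ be all $T$ rounds and $D$ the sure event. The member draws $h$ uniformly from the $K-1$ numbers
$1,2,4,\dots,T$. In each round that is a multiple of $h$, it submits all its shadow results. Neither
this policy nor the shadow attempts use the state, the target or $V$.

Suppose that the first hit is in a slow round $s$, with worth $d$, and that $h<d/\rho$. Let $t\le T$ be
the first multiple of $h$ from $s$ on. Either a shadow result was accepted before round $t$, or one is
accepted in round $t$ by Lemma~\ref{lem:slow}(b). In both cases this happens at a multiple of $h$, so it
pays at least $uh$. The powers of two strictly below $d/\rho$ are all at most $T$, and they sum to at
least $d/\rho-1$. The draw of $h$ is independent of the hits. So the expected pay is at least
$u\max\{0,d/\rho-1\}/(K-1)$.

Lemma~\ref{lem:count} applies with $b=1$ and $L=K-1$. It gives $q\le8(K-1)Kv+2v\le8K^2v$.
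\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tuned}]
The curve $\Phi$ is non-decreasing with values in $[0,B]$, so it defines a rule. Let $I$ be all $T$
rounds and $D$ the sure event. The member submits its first hit at once. On a path, put
$Y_s=V(x_{s-1})-V(x_s)$. A hit in round $s$ with worth $d>Y_s$ has a score above $x_s$. By (F1) it is
accepted, and it is paid $Bd/v$. So Lemma~\ref{lem:entry} applies with
$f_s=\frac Bv\max\{0,d-Y_s\}$. We have $\sum_sY_s\le v$. So on a path that misses the target,
\eqref{eq:theta} gives $g\ge\frac Bv\sum_s(1/T-Y_s)\ge\frac Bv(1-v)$. The miss probability $q$ therefore
satisfies $q\,(1-v)\le4v$, and $q\le5v$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both constructions have the same form. Candidates have distinct scores and no weaker versions. Each
candidate $a\ne a_0$ has a \emph{prerequisite} of lower score, and its own type of $m$ operators. Their
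only attempt, besides idling, returns $a$ with certainty. It is available from every candidate that
scores at least as much as the prerequisite. This is a ladder. An operator can first make its attempt
when the public frontier has reached the prerequisite, and it can be accepted at most once.

Some attempts are free, and the others cost $c>0$. The prerequisite of a free candidate is always the
candidate just below it.

\paragraph{The equilibrium.} Let each operator with a free attempt make it, and submit the result, when
its prerequisite is the current best. This is a best response whatever the costly types do. That round
is the operator's only chance to be accepted, since the other $m-1\ge1$ members of its type submit then.
Submitting costs nothing and pay is never negative. With these strategies fixed, the costly types play a
finite game. Let them play a Nash equilibrium of it. Together this is an equilibrium of the challenge.

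\begin{lemma}\label{lem:wait}
Let $Q$ be a set of rounds. Suppose that, whatever the costly types do, a costly candidate accepted in
a round outside $Q$ is paid less than $c$. Then in this equilibrium, with probability one, costly
candidates are accepted only in rounds of $Q$.
\end{lemma}

\begin{proof}
Take an operator with a costly candidate $a$. Only its first submission of $a$ can be accepted, since
after that round the frontier is at least $F(a)$. Its other submissions never beat the frontier. The
result of its attempt is known in advance, so it can simulate its strategy at no cost up to the round
in which that strategy first submits $a$. Let it do so. If that round is in $Q$, it makes the attempt
then and submits as before. Otherwise it does nothing.

In the first case its pay is unchanged and its cost is no higher. In the second case its payoff is $0$,
where the original strategy spent at least $c$ and was paid less than $c$. If $a$ is never submitted,
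its payoff is $0$, where it was at most $0$. So a best response gives the second case probability zero.
\end{proof}

\begin{proof}[Proof of part (a)]
For scores $s_0<y_1<\dots<y_T\le s^*$, consider the record that has a step to $y_t$ in each round $t$,
by $T$ distinct identities. By anonymity, the pay of step $t$ is a function $\pi_t(y_1,\dots,y_T)$, with
values in $[0,B]$. Put $\varepsilon=B/(4T)$, and colour the set $\{y_1,\dots,y_T\}$ by the vector
$(\lfloor\pi_t/\varepsilon\rfloor)_{t\le T}$. There are finitely many colours.

Ramsey's theorem~\cite{ramsey} says that if the $T$-element subsets of a countably infinite set are
given finitely many colours, then some infinite subset has all its $T$-element subsets of one colour.
Apply it to a countably infinite subset of $(s_0,s^*]$. We get an infinite set $Y$ and numbers $p_t>0$
such that $p_t-\varepsilon\le\pi_t<p_t$ whenever all the scores lie in $Y$. In particular,
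$\sum_tp_t\le\frac54B$.

Sort these numbers as $p_{(1)}\ge p_{(2)}\ge\cdots$, and let $M_0=\lfloor\sqrt T\rfloor$. We have
$\sum_{M\le M_0}1/M\ge\ln(M_0+1)\ge\frac12\ln T$. So some $M\le M_0$ satisfies $Mp_{(M)}\le3B/\ln T$;
otherwise the $p_t$ would sum to more than $\frac32B$. Put $c=p_{(M)}$ and $Q=\{t:p_t>c\}$. Then
$|Q|\le M-1$.

The candidates are the pairs $(r,j)$ with $0\le r\le M$ and $0\le j\le T$. The baseline is $(0,0)$. The
others get scores in $Y$, increasing in lexicographic order.
\begin{itemize}\setlength{\itemsep}{0pt}
\item For $j\ge1$, the candidate $(r,j)$ is free, with prerequisite $(r,j-1)$.
\item For $r\ge1$, the candidate $(r,0)$ costs $c$, with prerequisite $(r-1,0)$.
\end{itemize}
The target is the score of $(M,0)$. The team reaches it in $M\le\sqrt T$ rounds, at cost
$Mc\le3B/\ln T$.

From the current best $(r,j)$, only $(r,j+1)$ or $(r+1,0)$ can be accepted. So $j<T$ at the start of
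each round, the free candidate $(r,j+1)$ is submitted, and some step is accepted. Whatever the costly
types do, the record thus has $T$ steps, by distinct identities, with scores in $Y$. A step in a round
$t\notin Q$ is paid less than $p_t\le c$. By Lemma~\ref{lem:wait}, at most $M-1$ costly candidates are
accepted. Reaching the target needs $M$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $M=\lfloor\sqrt T\rfloor$, and take candidates $0,1,\dots,M$ with any increasing scores, where $0$ is
the baseline. The prerequisite of $r$ is $r-1$, and the target is the score of $M$. Consider the records
that contain all $M$ steps, by distinct identities. The rule is anonymous and ignores time, so it pays
the steps the same amounts on all of them. Some step $r^*$ is paid at most $B/M$. Let candidate $r^*$
cost $c=3B/(2M)$, and let the others be free. The team needs $M\le\sqrt T$ rounds and pays
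$c\le3B/\sqrt T$.

Let $Q=\{t:t+M-r^*>T\}$. If $r^*$ is accepted in a round outside $Q$, the free types complete the chain
in time, and step $r^*$ is paid at most $B/M<c$. By Lemma~\ref{lem:wait}, $r^*$ is accepted in a round of
$Q$ or not at all. The frontier rises by at most one candidate per round, so in both cases the target
is missed.
\end{proof}

\end{document}
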